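# COMMON FIXED POINTS OF COMMUTING RELATIVELY NONEXPANSIVE MAPPINGS IN BANACH SPACES: THE THRESHOLD $p=3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative methods for families of relatively nonexpansive mappings assume that a common fixed point exists. We ask whether commutativity guarantees this, as it does for nonexpansive mappings. Let $1<p<\infty$, and consider the statement that every commuting family of continuous relatively nonexpansive self-mappings of a nonempty bounded closed convex set has a common fixed point. We prove that it holds in $\ell_p$ if and only if $p\le 3$. In $L_p[0,1]$ and in the Schatten class $S_p$ it holds if and only if $p=2$. In each negative case, two uniformly continuous mappings give a counterexample. Without continuity, the statement fails in $\ell_p^5$ for every $p\ne2$. We apply the results to the existence of common solutions of variational inequality, feasibility and equilibrium problems in $\ell_p$.

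*Key words and phrases:* Relatively nonexpansive mapping; Commuting family; Common fixed point; Lyapunov functional; Generalized projection; Duality mapping.

*2020 Mathematics Subject Classification.* 47H10, 47H09, 46B20, 47J20.

## 1. INTRODUCTION

Throughout, $E$ is a real Banach space that is uniformly convex and uniformly smooth, and $B_X$ is the closed unit ball of a space $X$. The normalized duality mapping $J:E\to E^*$ is defined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. For $p>1$ we put $J_px=\|x\|^{p-2}Jx$, with $J_p0=0$. The Lyapunov functional of Alber [1] is
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$

Let $C\subset E$ be nonempty, closed and convex, and let $T:C\to C$. We write $F(T)$ for the fixed point set of $T$, and $\hat F(T)$ for the set of weak limits of sequences $\{x_n\}\subset C$ with $\|x_n-Tx_n\|\to0$. The mapping $T$ is *relatively nonexpansive* [17] if $\hat F(T)=F(T)\neq\emptyset$ and
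$$\phi(u,Tx)\le\phi(u,x)\qquad(u\in F(T),\ x\in C).\tag{1.1}$$

For $A:C\to E^*$, let $VI(C,A)$ be the set of $x\in C$ with $\langle y-x,Ax\rangle\ge0$ for all $y\in C$. Ogbuisi [18] studied a self-adaptive subgradient extragradient method for a monotone operator $A$ and an infinite family $\{T_j\}$ of relatively nonexpansive mappings. The setting of that paper includes $\ell_p$ and $L_p$ for $1<p\le2$, and one of its standing hypotheses is
$$VI(C,A)\cap\bigcap_{j=1}^\infty F(T_j)\ne\emptyset.\tag{1.2}$$

For nonexpansive mappings, the classical sufficient condition for a common fixed point is commutativity. DeMarr [10] proved this on compact convex sets, and Browder [7] on bounded closed convex subsets of uniformly convex spaces; see also Bruck [9]. Commuting quasi-nonexpansive mappings in strictly convex spaces were treated by Dotson [11] and by Itoh and Takahashi [14]. Continuity alone is not enough, even on an interval [6, 13].

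The closest result for the functional $\phi$ that we know is due to Kohsaka and Takahashi [16]. They proved a common fixed point theorem, on bounded closed convex sets, for commuting *nonspreading* mappings, that is, mappings with
$$\phi(Tx,Ty)+\phi(Ty,Tx)\le\phi(Tx,y)+\phi(Ty,x).$$
In our spaces, nonspreading mappings with a fixed point form a subclass of the relatively nonexpansive ones. To our knowledge, the following question about the whole class has not been considered.

**Question.** *Must a commuting family of relatively nonexpansive self-mappings of a nonempty bounded closed convex set have a common fixed point?*

In a Hilbert space the answer is yes, by the following known argument. Suppose that $T$ leaves a nonempty closed convex set $K$ invariant, and let $u\in F(T)$. Then $T$ fixes the point of $K$ nearest to $u$. One applies this to the fixed point sets of the other mappings and concludes by weak compactness.

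In a Banach space this argument would require minimizing $\phi(u,\cdot)$ over $K$. This is the variable in which $\phi$ need not be convex; see [4] for the corresponding nearest point problem. We show that the answer really does depend on the space. For $1<p<\infty$, it is affirmative exactly in the following cases (Theorem 3.6).

| Space | Continuous mappings | Arbitrary mappings |
|---|---|---|
| $\ell_p^n$, $n\ge5$ | every $p$ | $p=2$ |
| $\ell_p$ | $p\le3$ | $p=2$ |
| $L_p[0,1]$, $S_p$ | $p=2$ | $p=2$ |

The positive result for $\ell_p$ comes from a refinement of the weak approximate fixed point property of continuous mappings (see [3] for that property). The counterexamples all come from one construction. It uses the Lipschitz retraction of a ball onto its sphere, due to Benyamini and Sternfeld [5].

## 2. PRELIMINARIES

The mapping $J$ is an odd, positively homogeneous bijection, and $J$ and $J^{-1}$ are uniformly continuous on bounded sets. We have $\phi(x,y)\ge(\|x\|-\|y\|)^2$, and $\phi(x,y)>0$ for $x\neq y$. The three-point identity is
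$$\phi(x,y)=\phi(x,z)+\phi(z,y)+2\langle x-z,Jz-Jy\rangle.\tag{2.1}$$
The function
$$V(x,x^*)=\phi(x,J^{-1}x^*)=\|x\|^2-2\langle x,x^*\rangle+\|x^*\|^2$$
is convex in $x^*$.

**Lemma 2.1** (see [15]). *If $\phi(x_n,y_n)\to0$ and one of the two sequences is bounded, then $x_n-y_n\to0$.*

**Lemma 2.2** (see [1, 15]). *Let $K\subset E$ be nonempty, closed and convex. For each $x\in E$, the function $\phi(\cdot,x)$ has a unique minimizer $\Pi_Kx$ on $K$. A point $z\in K$ equals $\Pi_Kx$ if and only if $\langle z-y,Jx-Jz\rangle\ge0$ for all $y\in K$. Moreover,*
$$\phi(y,\Pi_Kx)+\phi(\Pi_Kx,x)\le\phi(y,x)\qquad(y\in K).\tag{2.2}$$

The characterization in Lemma 2.2 gives $\phi(\Pi_Kx,\Pi_Ky)\le2\langle\Pi_Kx-\Pi_Ky,Jx-Jy\rangle$. By Lemma 2.1, $\Pi_K$ is therefore uniformly continuous on bounded sets.

**Lemma 2.3** (see [17]). *The fixed point set of a relatively nonexpansive mapping is closed and convex.*

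**Lemma 2.4** (see [8]). *In $\ell_p$, $1<p<\infty$, the mapping $J_p$ is weakly sequentially continuous.*

**Lemma 2.5** (see [5]). *In every infinite-dimensional normed space there is a Lipschitz retraction of the closed unit ball onto the unit sphere.*

We use Lemma 2.5 in the following form.

**Lemma 2.6.** *Let $X\ne\{0\}$ be a closed subspace of $E$, and let $K=a+\delta B_X$ with $a\in E$ and $\delta>0$. There is a mapping $\sigma:K\to K$ such that*
$$\|\sigma x-a\|=\delta\quad(x\in K),\qquad\inf_{x\in K}\|x-\sigma x\|>0.$$
*If $X$ is infinite-dimensional, then $\sigma$ can be chosen Lipschitz.*

*Proof.* We may take $a=0$ and $\delta=1$. If $\dim X=\infty$, let $R$ be an $L$-Lipschitz retraction onto the sphere and put $\sigma=-R$. Since $R\sigma x=-Rx$, we have $2=\|Rx-R\sigma x\|\le L\|x-\sigma x\|$. Otherwise put $\sigma x=-x/\|x\|$ for $x\neq0$, and let $\sigma0$ be any unit vector of $X$. ∎

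## 3. MAIN RESULTS

We begin with the existence results.

**Lemma 3.1.** *Let $E$ be separable, let $K\subset E$ be nonempty, bounded, closed and convex, and let $T:K\to K$ be continuous. Then there is a sequence $\{x_n\}\subset K$ with*
$$x_n-Tx_n\rightharpoonup0\qquad\text{and}\qquad\|x_n\|\le\Big\|\frac{x_n+Tx_n}{2}\Big\|.\tag{3.1}$$

*Proof.* Let $\{f_k\}$ be dense in $B_{E^*}$ and put $|x|^2=\sum_k2^{-k}\langle x,f_k\rangle^2$. A bounded sequence $\{y_k\}$ is weakly null if and only if $|y_k|\to0$. Fix $n\ge1$. For $z\in K$, let $Q_nz$ be the unique minimizer on $K$ of the continuous strictly convex function
$$G_z(y)=\|y\|^2+n|y-z|^2 .$$

Suppose that $z_k\rightharpoonup z$ in $K$, and put $y_k=Q_nz_k$ and $y=Q_nz$. Since $G_{z_k}\to G_z$ uniformly on $K$, we have $G_z(y_k)\to G_z(y)$. The inequality $G_z(y)\le G_z((y+y_k)/2)$ and the convexity of $|\cdot|^2$ give
$$\frac{\|y\|^2+\|y_k\|^2}{2}-\Big\|\frac{y+y_k}{2}\Big\|^2\le\frac{G_z(y_k)-G_z(y)}{2}\to0 .$$
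By uniform convexity, $y_k\to y$. Since $K$ is weakly sequentially compact, $Q_n$ is continuous with compact range. Schauder's theorem now gives $x_n\in K$ with $x_n=Q_nTx_n$.

Comparing the minimizer $x_n$ with $Tx_n$, we obtain $n|x_n-Tx_n|^2\le\|Tx_n\|^2$. This proves the first assertion. Comparing it with $(x_n+Tx_n)/2$ proves the second. ∎

**Proposition 3.2.** *Let $E$ be separable, and suppose that $J_p$ is weakly sequentially continuous for some $p>1$. Let $T:C\to C$ be continuous and relatively nonexpansive. Let $K\subset C$ be a nonempty bounded closed convex set with $T(K)\subset K$. If*
$$|p-2|\operatorname{dist}(0,F(T))\le\operatorname{dist}(0,K),\tag{3.2}$$
*then $T$ has a fixed point in $K$.*

*Proof.* Let $u$ be the point of least norm in $F(T)$, and take $\{x_n\}$ from Lemma 3.1. After passing to a subsequence, we have
$$x_n\rightharpoonup x\in K,\qquad Tx_n\rightharpoonup x,\qquad\|x_n\|\to N,\qquad\|Tx_n\|\to N',$$
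where $N,N'\ge\|x\|$. Put $c=\langle u,J_px\rangle$ and
$$G(t)=t^2-2c\,t^{2-p}\qquad(t\ge\|x\|),$$
with the understanding that $G(t)=t^2$ if $x=0$.

Since $Jy=\|y\|^{2-p}J_py$ for $y\ne0$, the weak continuity of $J_p$ yields
$$\phi(u,x_n)\to\|u\|^2+G(N),\qquad\phi(u,Tx_n)\to\|u\|^2+G(N').$$
(If $N=0$ or $N'=0$, the corresponding limit is immediate.) Hence $G(N')\le G(N)$ by (1.1).

On the other hand, (3.2) gives
$$|(2-p)c|\le|p-2|\,\|u\|\,\|x\|^{p-1}\le\|x\|^p .$$
Therefore
$$G'(t)=2t^{1-p}\big(t^p-(2-p)c\big)>0\qquad(t>\|x\|),$$
and so $N'\le N$. The inequality in (3.1) now forces $N'=N$ and $\|(x_n+Tx_n)/2\|\to N$. By uniform convexity, $\|x_n-Tx_n\|\to0$. Thus $x\in\hat F(T)=F(T)$. ∎

**Theorem 3.3.** *Let $E$ be separable, and suppose that $J_p$ is weakly sequentially continuous for some $p\in(1,3]$. Let $\mathcal T$ be a commuting family of continuous relatively nonexpansive self-mappings of $C$. If each $F(T)$, $T\in\mathcal T$, is bounded, and in particular if $C$ is bounded, then $\mathcal T$ has a common fixed point.*

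*Proof.* The sets $F(T)$ are weakly compact, so it suffices to treat finitely many mappings $T_1,\dots,T_k$. Number them so that $\operatorname{dist}(0,F(T_j))$ is largest for $j=1$. Put $K_j=F(T_1)\cap\dots\cap F(T_j)$, and suppose that $K_j\ne\emptyset$ for some $j<k$.

Commutativity gives $T_{j+1}(K_j)\subset K_j$. Since $|p-2|\le1$,
$$|p-2|\operatorname{dist}(0,F(T_{j+1}))\le\operatorname{dist}(0,F(T_1))\le\operatorname{dist}(0,K_j).$$
Proposition 3.2 shows that $K_{j+1}\neq\emptyset$, and the result follows by induction. ∎

We turn to the counterexamples. Consider distinct points $a_0,a_1\in E$ and nonzero closed subspaces $X_0,X_1\subset E$ that satisfy the following conditions for $i=0,1$.

- **B1.** The functional $Ja_i$ vanishes on $X_i$, and $Jy$ vanishes on $X_{1-i}$ for every $y\in a_i+X_i$.
- **B2.** There is a function $q_i$ with $\phi(a_{1-i},a_i+x)=q_i(\|x\|)$ for all $x\in X_i$, and $q_i(t)<q_i(0)$ for all sufficiently small $t>0$.

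Condition B2 says that $a_i$ is a strict local *maximizer* of $\phi(a_{1-i},\cdot)$ on the affine subspace $a_i+X_i$. This cannot happen in a Hilbert space.

**Theorem 3.4.** *Suppose that B1 and B2 hold. Then there are commuting relatively nonexpansive mappings $T_0,T_1:E\to E$ with bounded ranges such that $F(T_0)\cap F(T_1)=\emptyset$. If $X_0$ and $X_1$ are infinite-dimensional, both mappings can be chosen uniformly continuous on bounded sets.*

*Proof.* The fixed point sets will be small balls $K_i\subset a_i+X_i$. We embed $(-1,1)\times K_0\times K_1$ in $E$ so that its two ends collapse onto $K_0$ and $K_1$. The two mappings will move the first coordinate in opposite directions, and each will act on only one of the other two coordinates.

**Step 1. The sets $K_0$ and $K_1$.** Put
$$\bar m=\frac{Ja_0+Ja_1}{2},\qquad\nu=\frac{Ja_1-Ja_0}{2},\qquad\Lambda(x^*)=\frac{\langle a_1-a_0,x^*-\bar m\rangle}{\langle a_1-a_0,\nu\rangle}.$$
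The denominator is positive. The affine function $\Lambda$ satisfies
$$\Lambda(Ja_0)=-1,\qquad\Lambda(Ja_1)=1,\qquad\Lambda(x^*+t\nu)=\Lambda(x^*)+t.$$
By B1, both $\bar m$ and $\nu$ vanish on $X_0+X_1$.

For $u\in a_0+X_0$ and $w\in a_1+X_1$, define
$$m(u,w)=y^*-\Lambda(y^*)\nu,\qquad\text{where }y^*=Ju+Jw-\bar m.$$
Then $m(a_0,a_1)=\bar m$ and, by B1,
$$\Lambda(m(u,w))=0,\qquad m(u,w)=Ju\ \text{on }X_0,\qquad m(u,w)=Jw\ \text{on }X_1.\tag{3.3}$$

Let $D=\|\nu\|+1$ and $\gamma=\frac14\min\{\phi(a_0,a_1),\phi(a_1,a_0)\}$. Choose $c\ge1/D$ such that $2\Lambda$ is $c$-Lipschitz. For $t\in[0,1]$, put
$$g(t)=\inf\big\{\phi(y,x):\ y\in\{a_0,a_1\}+B_E,\ x\in E,\ c\|Jx-Jy\|\ge t\big\}.$$
This function is nondecreasing and $g(0)=0$. By Lemma 2.1 and the uniform continuity of $J$ on bounded sets, $g(t)>0$ for $t>0$.

Choose $\delta\in(0,1]$ so small that, for all $u,u'\in a_0+\delta B_{X_0}$ and $w,w'\in a_1+\delta B_{X_1}$,
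$$\Lambda(Ju)\le-\tfrac12,\qquad\Lambda(Jw)\ge\tfrac12,\qquad\|m(u,w)-Ju\|\le D,\qquad\|m(u,w)-Jw\|\le D,\tag{3.4}$$
$$\max\{V(w',m(u',w)),\ \phi(w',w)\}\le\phi(w',u)-\gamma,\qquad\phi(w',w)\le\tfrac12g(1).\tag{3.5}$$
We also require (3.5) with the roles of the two balls interchanged. Such a $\delta$ exists by continuity, because all these inequalities are strict at the centres. For the first inequality in (3.5), note that convexity gives $V(a_1,\bar m)\le\frac12\phi(a_1,a_0)$.

Let $\delta_i$ minimize the continuous function $q_i$ on $[0,\delta]$. By B2, $\delta_i>0$. Put
$$K_i=a_i+\delta_iB_{X_i},\qquad P_i=\Pi_{K_i}.$$
The sets $K_0$ and $K_1$ are disjoint by (3.4). Let $\sigma_i:K_i\to K_i$ be given by Lemma 2.6.

For $u\in K_0$ and $w\in K_1$, condition B1 gives $\phi(w,u)=\phi(a_1,u)+\|w\|^2-\|a_1\|^2$, and a symmetric identity holds for $\phi(u,w)$. The choice of $\delta_i$ therefore implies
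$$\phi(w,\sigma_0u)\le\phi(w,u),\qquad\phi(u,\sigma_1w)\le\phi(u,w).\tag{3.6}$$
By Lemma 2.2 we also have
$$y\in K_i\ \text{ and }\ Jx=Jy\text{ on }X_i\quad\Longrightarrow\quad P_ix=y.\tag{3.7}$$

**Step 2. Coordinates.** For $x\in E$ and $i=0,1$, define
$$r_i(x)=\min\left\{1,\ \max\left\{\frac{|\Lambda(Jx)-\Lambda(JP_ix)|}{|\Lambda(JP_ix)|},\ \frac{\|Jx-JP_ix\|}{D}\right\}\right\}.$$
Each $r_i$ is uniformly continuous on bounded sets and vanishes exactly on $K_i$. By (3.4), $r_i(x)\le c\|Jx-JP_ix\|$. Hence
$$\phi(P_ix,x)\ge g(r_i(x)),\qquad\text{and}\qquad\|Jx-JP_ix\|\le Dr_i(x)\ \text{ if }r_i(x)<1.\tag{3.8}$$

If $\Lambda(Jx)\ge0$, then $r_0(x)=1$. If $\Lambda(Jx)\le0$, then $r_1(x)=1$. Consequently the function $h=r_0-r_1:E\to[-1,1]$ satisfies
$$r_0=\min\{1,1+h\},\qquad r_1=\min\{1,1-h\}.$$
It equals $-1$ exactly on $K_0$, and $1$ exactly on $K_1$. Put
$$U(x)=P_0\Big(\frac{x}{r_1(x)}\Big)\quad(x\notin K_1),\qquad W(x)=P_1\Big(\frac{x}{r_0(x)}\Big)\quad(x\notin K_0).$$
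Set $U=a_0$ on $K_1$ and $W=a_1$ on $K_0$.

Define the uniformly continuous mapping $\Gamma:[-1,1]\times K_0\times K_1\to E$ by
$$J\Gamma(s,u,w)=\begin{cases}|s|\,Ju+(1-|s|)\,m(u,w),&s\le0,\\[2pt] s\,Jw+(1-s)\,m(u,w),&s\ge0.\end{cases}$$
Thus $\Gamma(-1,u,w)=u$ and $\Gamma(1,u,w)=w$. We claim that
$$z=\Gamma(s,u,w)\ \text{ and }\ |s|<1\quad\Longrightarrow\quad(h(z),U(z),W(z))=(s,u,w).\tag{3.9}$$

By symmetry, assume $s\le0$. By (3.3), $Jz=Ju$ on $X_0$, so $P_0z=u$ by (3.7). Also $\Lambda(Jz)=|s|\Lambda(Ju)\le0$. Hence $r_1(z)=1$ and $U(z)=u$.

The first quotient in the definition of $r_0(z)$ equals $1+s$, and the second is at most $1+s$ by (3.4). Thus $r_0(z)=1+s$ and $h(z)=s$.

Finally, B1 and (3.3) give $Jz=(1+s)Jw$ on $X_1$. By the homogeneity of $J$ and (3.7), $W(z)=w$. This proves (3.9).

**Step 3. The inequality for $\phi$.** We show that there is an increasing homeomorphism $\psi_1$ of $[-1,1]$, with $\psi_1(t)>t$ for $|t|<1$, such that
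$$\phi\big(w',\Gamma(s,\sigma_0U(x),W(x))\big)\le\phi(w',x)\qquad\big(x\in E,\ w'\in K_1,\ \psi_1(h(x))\le s\le1\big).\tag{3.10}$$

Choose $M\ge2\gamma$ such that $2D\|u-w\|\le M$ and $V(w,m(u,w))\le M$ on $K_0\times K_1$. Put $\rho=\gamma/M\le1/2$. Fix $x\in E$ and $w'\in K_1$, and write
$$u=U(x),\qquad w=W(x),\qquad z=\Gamma(s,\sigma_0u,w).$$

*Case 1: $r_0(x)\le\rho$.* Here $r_1(x)=1$, so $u=P_0x$. By (2.1) and (3.8),
$$\phi(w',x)\ge\phi(w',u)-Mr_0(x).$$
The convexity of $V(w',\cdot)$, together with (3.5) and (3.6), gives
$$\phi(w',z)\le\phi(w',u)-\gamma\min\{1,1+s\}.$$
Hence $\phi(w',z)\le\phi(w',x)$ whenever $s\ge-1+r_0(x)/\rho$.

*Case 2: $r_0(x)>\rho$.* Let $s\ge0$. Then $Jz=Jw$ on $X_1$, so (2.1) and convexity give
$$\phi(w',z)=\phi(w',w)+\phi(w,z)\le\phi(w',w)+(1-s)M.$$
If $r_0(x)=1$, then $w=P_1x$. In that case (2.2) and (3.8) give
$$\phi(w',x)\ge\phi(w',w)+g(r_1(x)).$$
If $r_0(x)<1$, then $r_1(x)=1$. In that case (3.8) and (3.5) give
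$$\phi(w',x)\ge\phi(P_1x,x)\ge g(1)\ge\phi(w',w)+\tfrac12g(1).$$
In both situations, $\phi(w',z)\le\phi(w',x)$ whenever $s\ge0$ and $1-s\le g(r_1(x))/(2M)$.

The two cases show that it suffices to have $\psi_1\ge\beta$, where
$$\beta(t)=\begin{cases}-1+(1+t)/\rho,&-1\le t\le-1+\rho,\\[2pt]\max\big\{0,\ 1-g(\min\{1,1-t\})/(2M)\big\},&-1+\rho<t\le1.\end{cases}$$
The function $\beta$ is nondecreasing, is less than $1$ on $[-1,1)$, and tends to $-1$ as $t\downarrow-1$. Take a strictly increasing sequence $\{t_k\}_{k\in\mathbb Z}$ with $t_k\to\pm1$ as $k\to\pm\infty$. Choose strictly increasing values $\psi_1(t_k)<1$ with
$$\psi_1(t_k)\ge\max\{\beta(t_{k+1}),t_{k+1}\},\qquad\psi_1(t_k)\to-1\ \text{ as }k\to-\infty.$$
Linear interpolation produces the required $\psi_1$.

Interchanging the indices $0$ and $1$ changes the signs of $h$ and $s$. So there is also an increasing homeomorphism $\psi_0$ of $[-1,1]$ such that
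$$\phi\big(u',\Gamma(s,U(x),\sigma_1W(x))\big)\le\phi(u',x)\qquad\big(x\in E,\ u'\in K_0,\ -1\le s\le\psi_0(h(x))\big).\tag{3.11}$$
Put $\psi=\max\{\psi_1,\psi_0^{-1}\}$. This is an increasing homeomorphism of $[-1,1]$ whose only fixed points are $\pm1$. It satisfies $\psi\ge\psi_1$ and $\psi^{-1}\le\psi_0$.

**Step 4. The mappings.** Define
$$T_1x=\Gamma\big(\psi(h(x)),\ \sigma_0U(x),\ W(x)\big),\qquad T_0x=\Gamma\big(\psi^{-1}(h(x)),\ U(x),\ \sigma_1W(x)\big).$$
Both mappings have bounded range. On $K_i$, the mapping $T_i$ is the identity and $T_{1-i}$ equals $\sigma_i$. So the mappings commute on $K_0\cup K_1$. For every other $x$ we have $|h(x)|<1$, and (3.9) gives
$$T_0T_1x=\Gamma\big(h(x),\ \sigma_0U(x),\ \sigma_1W(x)\big)=T_1T_0x.$$

Suppose that $x_n\rightharpoonup x$ and $\|x_n-T_1x_n\|\to0$. We have $h\circ T_1=\psi\circ h$, and $h$ is uniformly continuous on bounded sets. Every cluster value of $\{h(x_n)\}$ is therefore a fixed point of $\psi$, and so equals $\pm1$.

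If $h(x_n)\to-1$ along a subsequence, then (3.8) and the definition of $\Gamma$ give, along that subsequence,
$$x_n-U(x_n)\to0,\qquad T_1x_n-\sigma_0U(x_n)\to0 .$$
This contradicts $\inf_{u\in K_0}\|u-\sigma_0u\|>0$. Hence $h(x_n)\to1$. By (3.8), $x_n-P_1x_n\to0$, and therefore $x\in K_1$.

We have shown that $\hat F(T_1)=F(T_1)=K_1$. In the same way, $\hat F(T_0)=F(T_0)=K_0$. By (3.10) and (3.11), both mappings are relatively nonexpansive.

**Step 5. Uniform continuity.** Let $X_0$ and $X_1$ be infinite-dimensional, and take $\sigma_0,\sigma_1$ Lipschitz. Let $\{x_n\}$ and $\{y_n\}$ be bounded, with $x_n-y_n\to0$. It is enough to consider subsequences along which $h(x_n)$ and $h(y_n)$ tend to a common limit $t$.

If $t<1$, then $r_1$ is eventually bounded away from zero along both sequences, so $U(x_n)-U(y_n)\to0$. Similarly, $W(x_n)-W(y_n)\to0$ if $t>-1$.

When $|t|<1$, the uniform continuity of $\Gamma$ now gives $T_ix_n-T_iy_n\to0$. When $t=-1$, the same conclusion holds because $\Gamma(s,u,w)\to u$ as $s\to-1$, uniformly in $u$ and $w$. The case $t=1$ is symmetric. ∎

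It remains to find spaces that satisfy B1 and B2. Write $Z_p=(\mathbb R\oplus\ell_2\oplus\ell_2)_p$ for the $\ell_p$-sum of the three spaces.

**Lemma 3.5.** *Let $1<p<\infty$. Conditions B1 and B2 can be satisfied*

*(i) in $\ell_p$, with $X_0,X_1$ infinite-dimensional, if $p>3$;*

*(ii) in $Z_p$, with $X_0,X_1$ infinite-dimensional, if $p\ne2$;*

*(iii) in $\ell_p^5$, if $p\neq2$.*

*Proof.* (i) Let $\{e_k\}_{k\ge0}$ be the unit vector basis, and put $a_0=-e_0$ and $a_1=e_0$. Let $X_0$ and $X_1$ be the closed spans of $\{e_{2k-1}\}_{k\ge1}$ and $\{e_{2k}\}_{k\ge1}$. Since $J$ preserves supports, B1 holds. For $x\in X_i$ and $N=(1+\|x\|^p)^{1/p}$,
$$\phi(a_{1-i},a_i+x)=1+N^2+2N^{2-p}.$$
The derivative with respect to $N$ at $N=1$ is $2(3-p)<0$. This proves B2.

(ii) and (iii). We work in $(\mathbb R\oplus Y\oplus Y)_p$, where $Y$ has a distinguished unit vector $e$ and a subspace $Y_0$ on which $Je$ vanishes.

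- For (ii), let $Y=\ell_2$, $Y_0=e^\perp$ and $\kappa=1/2$.
- For (iii), let $Y$ be $\mathbb R^2$ with the norm $((|y_1|^p+|y_2|^p)/2)^{1/p}$. Take $e=(1,1)$, $Y_0=\mathbb R(1,-1)$ and $\kappa=(p-1)/2$. The sum is then isometric to $\ell_p^5$.

In both cases, for $x\in Y_0$, the following two quantities depend only on $t=\|x\|$. Taylor's formula gives
$$\|e+x\|^p=1+p\kappa t^2+o(t^2),\qquad\langle e,J_p(e+x)\rangle=1+(p-2)\kappa t^2+o(t^2).$$

Let $b=p/(p-2)$ and $R>0$, and put
$$a_0=(R,e,be),\qquad a_1=(R,be,e),\qquad X_0=\{0\}\oplus Y_0\oplus\{0\},\qquad X_1=\{0\}\oplus\{0\}\oplus Y_0 .$$
The points $a_0$ and $a_1$ are distinct because $b\ne1$. The mapping $J_p$ acts componentwise, so B1 holds.

For $u=(R,e+x,be)$ with $x\in Y_0$, the numbers $\xi=\|u\|^p$ and $\eta=\langle a_1,J_pu\rangle$ depend only on $t$. They satisfy
$$\xi=\xi_0+p\kappa t^2+o(t^2),\qquad\eta=\eta_0+b(p-2)\kappa t^2+o(t^2),$$
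where $\xi_0=R^p+1+|b|^p$ and $\eta_0=R^p+b+|b|^{p-2}b$. Substituting in $\phi(a_1,u)=\|a_1\|^2+\xi^{2/p}-2\xi^{2/p-1}\eta$, we obtain
$$q_0(t)-q_0(0)=2\kappa\,\xi_0^{2/p-1}\Big[1+(p-2)\Big(\frac{\eta_0}{\xi_0}-b\Big)\Big]t^2+o(t^2).$$
As $R\to\infty$, the bracket tends to $1+(p-2)(1-b)=-1$. By symmetry $q_1=q_0$. So B2 holds for large $R$. ∎

We can now answer the question of Section 1 for the classical spaces. Say that $E$ has property $(\mathrm{CF})$ if every commuting family of relatively nonexpansive self-mappings of every nonempty bounded closed convex subset of $E$ has a common fixed point. Say that $E$ has property $(\mathrm{CF}_c)$ if this holds for families of continuous mappings.

**Theorem 3.6.** *Let $1<p<\infty$.*

*(i) The space $\ell_p$ has $(\mathrm{CF}_c)$ if and only if $p\le3$.*

*(ii) Each of the spaces $L_p[0,1]$, $S_p$ and $Z_p$ has $(\mathrm{CF}_c)$ if and only if $p=2$.*

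*(iii) The spaces $\ell_p$ and $\ell_p^n$, $n\ge5$, have $(\mathrm{CF})$ if and only if $p=2$. Every $\ell_p^n$ has $(\mathrm{CF}_c)$.*

*In each negative case, two self-mappings of a closed ball give a counterexample. In (i) and (ii), they can be chosen uniformly continuous.*

*Proof.* For $p=2$ all these spaces are Hilbert spaces, and they have $(\mathrm{CF})$ by the nearest point argument recalled in Section 1. Theorem 3.3 and Lemma 2.4 show that $\ell_p$ has $(\mathrm{CF}_c)$ for $p\le3$. In finite dimensions $J=J_2$ is weakly sequentially continuous, so Theorem 3.3 also applies to every $\ell_p^n$.

For the negative assertions, note that all the spaces listed are uniformly convex and uniformly smooth (see [2] for $S_p$). Conditions B1 and B2 pass from a closed subspace to the whole space, because the duality mapping of the subspace is obtained by restricting functionals.

The space $Z_p$ embeds isometrically in $L_p[0,1]$. Indeed, $\ell_2$ embeds by means of independent Gaussian variables, and the three summands can be placed on disjoint intervals. It also embeds isometrically in $S_p$. For this, place the three components in three rows of a matrix, using disjoint sets of columns; the singular values are then the norms of the rows. Finally, $\ell_p^5$ embeds isometrically in $\ell_p$ and in $\ell_p^n$ for $n\ge5$.

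Lemma 3.5 and Theorem 3.4 therefore give the mappings $T_0$ and $T_1$ in every negative case. We restrict them to a closed ball containing their ranges. ∎

**Remark 3.7.** The Banach–Mazur distance from $Z_p$ to $\ell_2$ is at most $3^{|1/p-1/2|}$. Thus $(\mathrm{CF}_c)$ fails for some uniformly convex and uniformly smooth norms on $\ell_2$ that are arbitrarily close to the usual norm.

## 4. APPLICATIONS

### 4.1. Variational Inequality Problem

Let $C$ be bounded, and let $A:C\to E^*$ be monotone and Lipschitz continuous. Then $VI(C,A)$ is nonempty, closed and convex [12]. The following result gives a sufficient condition for (1.2).

**Corollary 4.1.** *Let $E=\ell_p$, $1<p<\infty$, and let $C$ and $A$ be as above. Let $T_j:E\to E$, $j\ge1$, be commuting continuous relatively nonexpansive mappings, each of which leaves $VI(C,A)$ invariant. If*
$$|p-2|\operatorname{dist}(0,F(T_j))\le\operatorname{dist}(0,VI(C,A))\qquad(j\ge1),$$
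*then (1.2) holds.*

*Proof.* Apply Proposition 3.2 successively to $T_{j+1}$ and $K=VI(C,A)\cap F(T_1)\cap\dots\cap F(T_j)$, starting with $j=0$. Then use weak compactness. ∎

The constant $|p-2|$ cannot be lowered, either here or in Proposition 3.2. This follows from the next result, with $C=K$, $A=0$ and $T_j=T$.

**Proposition 4.2.** *Let $1<p<\infty$, $p\ne2$, and $c>1/|p-2|$. There are a continuous relatively nonexpansive mapping $T:\ell_p\to\ell_p$ and a nonempty bounded closed convex $T$-invariant set $K$ such that*
$$\operatorname{dist}(0,K)=1,\qquad\operatorname{dist}(0,F(T))=c,\qquad K\cap F(T)=\emptyset.$$

*Proof.* Let $\varepsilon$ be the sign of $2-p$, let $u=\varepsilon ce_0$, and let $X$ be the closed span of $\{e_k\}_{k\ge1}$. Note that $u\ne e_0$. For $x\in X$ and $N=\|e_0+x\|$,
$$\phi(u,e_0+x)=c^2+N^2-2\varepsilon cN^{2-p}.$$
The derivative at $N=1$ is $2(1-c|p-2|)<0$. So, for small $\delta>0$, the minimum $\gamma>0$ of $\phi(u,\cdot)$ on $K=e_0+\delta B_X$ is attained at every point with $\|x\|=\delta$.

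Take a Lipschitz $\sigma$ from Lemma 2.6. Put $P=\Pi_K$, $d(x)=\|Jx-JPx\|$ and $M=2\sup_{y\in K}\|u-y\|$. By (2.1),
$$\phi(u,x)\ge\gamma-Md(x)\qquad(x\in\ell_p).\tag{4.1}$$
Define
$$\lambda(x)=\min\{1,\,2Md(x)/\gamma\},\qquad Tx=J^{-1}\big((1-\lambda(x))J\sigma Px+\lambda(x)Ju\big).$$
The mapping $T$ is continuous and equals $\sigma$ on $K$. By convexity and (4.1),
$$\phi(u,Tx)\le(1-\lambda(x))\gamma\le\phi(u,x).$$
In particular $Tu=u$. Applying (4.1) at the point $Tx$ gives $\lambda(Tx)\ge\min\{1,2\lambda(x)\}$.

Let $\{x_n\}$ be bounded, with $x_n-Tx_n\to0$. Since $\lambda$ is uniformly continuous on bounded sets, $\{\lambda(x_n)\}$ can cluster only at $0$ or $1$. Clustering at $0$ would give $Px_n-\sigma Px_n\to0$ along a subsequence, which is impossible. Hence $\lambda(x_n)\to1$ and $x_n\to u$. Thus $\hat F(T)=F(T)=\{u\}$. ∎

### 4.2. Convex Feasibility and Equilibrium Problems

The feasibility and equilibrium problems considered in [18] are represented by generalized projections and by equilibrium resolvents. When the solution sets are nonempty, these mappings are relatively nonexpansive and satisfy
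$$\phi(u,Qx)+\phi(Qx,x)\le\phi(u,x)\qquad(u\in F(Q),\ x\in E);\tag{4.2}$$
see Lemma 2.2 and [20]. Any number of such mappings can be added to the family in Theorem 3.3.

**Corollary 4.3.** *Let $\mathcal T\cup\mathcal Q$ be a commuting family of relatively nonexpansive self-mappings of $\ell_p$, $1<p\le3$. Suppose that $\mathcal T$ is nonempty, that its members are continuous and have bounded fixed point sets, and that the members of $\mathcal Q$ satisfy (4.2). Then $\mathcal T\cup\mathcal Q$ has a common fixed point.*

*Proof.* By Theorem 3.3, the set $K=\bigcap_{T\in\mathcal T}F(T)$ is nonempty, bounded, closed and convex. It is invariant under each $Q\in\mathcal Q$.

We use a standard orbit argument (cf. [19]). For $x\in K$, inequality (4.2) gives $\sum_n\phi(Q^{n+1}x,Q^nx)<\infty$. By Lemma 2.1, every weak cluster point of $\{Q^nx\}$ lies in $K\cap\hat F(Q)=K\cap F(Q)$. We repeat this with $K\cap F(Q)$ in place of $K$, and finish by induction and weak compactness. ∎

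## 5. CONCLUSION

For continuous relatively nonexpansive self-mappings of bounded closed convex sets, commutativity guarantees a common fixed point in $\ell_p$ precisely when $1<p\le3$. In $L_p[0,1]$ and $S_p$ it does so only when $p=2$. In particular, the spaces $\ell_p$ and $L_p[0,1]$ with $1<p<2$ behave differently, although both are 2-uniformly convex and uniformly smooth.

We have not determined whether the counterexamples can be made Lipschitz continuous, or what the least dimension is in which $(\mathrm{CF})$ fails. An intrinsic description of all spaces with $(\mathrm{CF}_c)$ also remains open.
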